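# Pseudospectral bounds on the threshold of nonlinear instability for ordinary and delay differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudospectra are used to warn that a linearly stable equilibrium may be upset by a very small disturbance. We show that, for the worst quadratic nonlinearity, they nearly determine how small. Consider a stable real linear ordinary or retarded differential equation. Add an autonomous quadratic term with arbitrary finite memory and frequency-domain gain at most one, and measure a disturbance by the maximum of its Fourier transform. The worst-case instability threshold then lies between $\delta_*$ and $C\delta_*\sqrt{\log\kappa}$. Here $\delta_*$ is the critical parameter of a scalar convolution inequality involving only the resolvent norm on the imaginary axis, and $\kappa$ is a condition number of the linear part. The constant $C$ is independent of the dimension, the order and the delays, and the factor $\sqrt{\log\kappa}$ is optimal. For shock initial conditions in $\mathbb R^n$ we prove the same bounds with the factor $\sqrt n\log\kappa$.

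## 1. Introduction

Linear stability of an equilibrium guarantees that sufficiently small disturbances die out, but it does not say how small they must be. When the linearization is far from normal, a disturbance can be amplified, recycled by the nonlinear terms and amplified again, so that the admissible size is tiny [7, 18]. For this reason Hood and Bindel [10] studied transient growth in higher-order ordinary differential equations (ODEs) and delay differential equations (DDEs). They bounded it using the pseudospectra of the characteristic matrix $T(z)$, and used the result to question the linear analysis of a laser model. Their estimates concern the linear equation, and leave open what the pseudospectra say about the nonlinear one.

Several *sufficient* conditions for decay are known. They come from resolvent estimates [12], quadratic Lyapunov functions [14], convergence bounds for Volterra series [1, 3, 19], and Fourier majorants for the Navier–Stokes equations [2, 13]. In the other direction, small thresholds have been found for particular models [6, 7, 18]. For perturbations with a *linear* bound there is an exact answer, the complex stability radius, which is the reciprocal of the maximal resolvent norm on the imaginary axis [9]. We know of no comparable two-sided result for quadratic perturbations. Passing through transient growth does not give one. The Kreiss matrix theorem already loses a factor proportional to the dimension [17], and Example 1 below gives two matrices with identical $\|e^{tA}\|$ and different threshold exponents.

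Put $\omega(y)=\|T(iy)^{-1}\|$. Let $\delta_*$ be the supremum of those $\delta$ for which

$$
a(y)\ \ge\ \omega(y)\Big(\delta+\frac1{2\pi}\int a(y')\,a(y-y')\,dy'\Big) \tag{1.1}
$$

has a nonnegative solution in $L^2$. Let $\rho$ be the largest size of disturbance that is safe for every real autonomous quadratic term with finite memory and gain at most one. For every stable real ODE or retarded DDE we prove

$$
\delta_*\ \le\ \rho\ \le\ C\,\delta_*\sqrt{\log\kappa}. \tag{1.2}
$$

For $\dot u=Au+Bu(t-\tau)$ the condition number is $\kappa=2(\|A\|+\|B\|)\max\omega$. Thus, in any family for which $\kappa$ grows polynomially in a parameter, the pseudospectra determine the worst-case threshold exponent, however fast the dimension and the delays grow.

The left inequality is the classical majorant method. The new results are the right inequality and its optimality. They concern the worst case: our destabilizing nonlinearity has a long distributed delay, and a given nonlinearity may have a larger threshold.

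We borrow several ideas. Repeated squaring of a function with nonnegative Fourier transform comes from Montgomery-Smith [15]. Designing a bilinear term to act as a circuit is in the spirit of Tao [16]. We also use a test-function argument of Kaplan's type [11] and a Rudin–Shapiro-type recursion used by Fournier [5].

Section 2 defines the thresholds and gives the majorant bound. Section 3 contains the main theorem. Section 4 treats shock initial conditions and gives a consequence for nonlinearities without memory. Section 5 proves further lower bounds, shows that (1.2) is sharp, and gives examples. Section 6 concludes.

## 2. Preliminaries

Vectors carry the Euclidean norm $|\cdot|$ and matrices the spectral norm. Let

$$
T(z)=z^\ell I-\sum_{j=0}^{\ell-1}z^j\int_{[0,\tau]}e^{-zs}A_j(ds),\qquad \ell\ge1,
$$

where the $A_j$ are real $n\times n$ matrix measures with finite total variations $|A_j|$. This covers ODEs of any order and retarded DDEs with discrete or distributed delays. **We assume throughout that $T$ is stable**, meaning that $T(z)$ is invertible for $\operatorname{Re}z\ge0$. The fundamental solution $\Psi$, whose Laplace transform is $T^{-1}$, then decays exponentially [8].

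As in [10], the pseudospectra are the sets $\Lambda_\varepsilon(T)=\{z:\|T(z)^{-1}\|>\varepsilon^{-1}\}$. Their intersections with the imaginary axis carry the same information as the positive, even, continuous function $\omega$. Define $\Omega>0$ and $\kappa$ by

$$
\sum_j|A_j|\,\Omega^{j-\ell}=\tfrac12,\qquad \kappa=\Omega^\ell\max\omega .
$$

We write $\hat u(y)=\int e^{-iyt}u(t)\,dt$, and $*$ denotes convolution in time. Integrals, $L^p$ norms and convolutions $\star$ in the frequency variable are taken with respect to $dy/2\pi$. Thus $\|\hat u\|_2=\|u\|_2$ and $\widehat{uv}=\hat u\star\hat v$.

A *quadratic term* is $Q(u)=Q(u,u)$, where

$$
Q(u,v)(t)=\iint Q(ds,ds')\,[u(t-s),v(t-s')]
$$

and $Q(ds,ds')$ is a finite, compactly supported measure on $[0,\infty)^2$ with values in the bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. Its *gain* is the supremum over $y,y'$ of the norm of the complex bilinear map $\iint e^{-i(ys+y's')}Q(ds,ds')$. The form $Q$ maps $L^2\times L^2$ boundedly into $L^1$. If the gain is at most one, then

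$$
|\widehat{Q(u,v)}|\le|\hat u|\star|\hat v|. \tag{2.1}
$$

A *disturbance* is a finite $\mathbb R^n$-valued measure $f$ with compact support in $[0,\infty)$. Its *size* is $\sup_y|\hat f(y)|$. A *shock* is a point mass $u_0$ at $t=0$, and has size $|u_0|$. For $\ell=1$ it amounts to zero history and $u(0)=u_0$, as in [10].

We study $T(d/dt)u=Q(u)+f$ with $u=0$ for $t<0$, that is,

$$
u=\Psi*\big(f+Q(u)\big). \tag{2.2}
$$

Locally bounded solutions are unique by Gronwall's inequality. If $u\in L^2(0,\infty)$ satisfies (2.2) almost everywhere, then $Q(u)\in L^1$, so the right side is bounded and tends to zero. To prove decay it is therefore enough to find an $L^2$ solution.

**Definition 2.1.** The *threshold* $\rho$ is the supremum of those $\delta$ such that the solution of (2.2) exists for all time and tends to zero, for every $Q$ of gain at most one and every disturbance of size at most $\delta$. The *shock threshold* $\rho_0$ is defined in the same way using only shocks.

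Expanding the equality case of (1.1) in powers of $\delta$ gives

$$
a_1=\omega,\qquad a_D=\omega\sum_{i+j=D}a_i\star a_j\quad(D\ge2). \tag{2.3}
$$

Each $a_D$ is even and bounded by a multiple of $\omega$. If $a$ satisfies (1.1), induction on partial sums gives $\sum\delta^Da_D\le a$. This sum is itself a solution, so we may always take $a$ even.

**Theorem 2.2** (majorant bound; compare [2, 3, 13]). *We have $\dfrac1{4\|\omega\|_2^2}\le\delta_*\le\rho\le\rho_0$.*

*Proof.* If $4\delta\|\omega\|_2^2\le1$, then $a=2\delta\omega$ satisfies (1.1). This gives the first inequality, and the last is trivial.

Let $f$ have size at most $\delta<\delta'<\delta_*$, and let $a$ satisfy (1.1) for $\delta'$. Put $u_1=\Psi*f$ and $u_D=\Psi*\sum_{i+j=D}Q(u_i,u_j)$. By (2.1),

$$|\hat u_D|\le\delta^Da_D\le(\delta/\delta')^Da.$$

Hence $\sum u_D$ converges absolutely in $L^2$ and solves (2.2). ∎

The substitution $u\mapsto\Omega^{-\ell}u(\cdot/\Omega)$ replaces $T(z)$ by $\Omega^{-\ell}T(\Omega z)$. It preserves gains and $\kappa$, and multiplies $\rho$ and $\rho_0$ by $\Omega^{1-2\ell}$. The substitution $a\mapsto\Omega^{1-\ell}a(\Omega\,\cdot)$ shows that $\delta_*$ changes by the same factor. In the lemmas and proofs of Sections 3 and 4 we may therefore assume $\Omega=1$.

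For an even function $b\ge0$ put $m_W(b)=\int_{|y|\le W}b$. Keeping only pairs of frequencies of opposite signs gives

$$
m_W(b\star b)\ge\tfrac12\,m_W(b)^2. \tag{2.4}
$$

**Lemma 2.3.** *Suppose $\Omega=1$. Then*

$$
\omega(y)\le2|y|^{-\ell}\quad(|y|\ge1),\qquad \omega(y)\ge\tfrac23W^{-\ell}\quad(|y|\le W,\ W\ge1).
$$

*Moreover $\kappa\ge2$, $\ \|\omega\|_2\le\kappa$, $\ \|\omega\|_{3/2}\le\kappa$ and $\delta_*\le4$.*

*Proof.* The pointwise bounds and $\kappa\ge\omega(0)\ge2$ follow from

$$\|T(iy)-(iy)^\ell I\|\le\tfrac12\max(1,|y|)^\ell.$$

The norm bounds follow by integrating $\omega\le\kappa\min(1,|y|^{-1})$. If $a$ is an even solution of (1.1), then $m=m_1(a)$ satisfies $m\ge\frac23(\delta/\pi+m^2/2)$. This forces $\delta\le9\pi/8$. ∎

## 3. Upper bounds for general disturbances

Inequality (1.1) adds all interactions with aligned phases and ignores their order in time. A differential equation is causal, and its disturbance acts only for a finite time. We first show that a single short sequence of interactions accounts for the failure of (1.1). We then build a causal quadratic term that carries out this sequence.

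**Lemma 3.1.** *For $i\ge2$ we have $\|a_i\|_2^2\le4\kappa\int a_{2i-1}<\infty$.*

*Proof.* The numbers $[i,j,k]=\int a_i\,(a_j\star a_k)$ are finite by Young's inequality, since $\omega\in L^{3/2}$. They are symmetric in the three indices, since the functions are even. Fix $D\ge3$ and set

$$
X=\sum_{i+j=D}\int\frac{a_ia_j}\omega,\qquad Y=\int a_{D-1},\qquad Z=\sum_{i+j+k=D}[i,j,k].
$$

Here $Y=\sum_{j+k=D-1}[1,j,k]$ is finite. Substituting (2.3) for $a_j/\omega$ gives $X=Y+Z$. Doing the same after weighting each term by $i$, and using symmetry, gives

$$
\tfrac D2X=(D-1)Y+\tfrac D3Z .
$$

Hence $X=(4-6/D)Y\le4Y$. Now take $D=2i$, keep only the middle term of $X$, and use $\omega\le\kappa$. ∎

A *tree* $\theta$ is either a leaf or an ordered pair $(\theta',\theta'')$ of trees. Put $a_\theta=\omega$ for a leaf, and $a_\theta=\omega\,(a_{\theta'}\star a_{\theta''})$ otherwise. Then $a_D$ is the sum of $a_\theta$ over the trees with $D$ leaves, of which there are at most $4^{D-1}$. Define $a_\theta^Y$ in the same way, with $\omega\mathbf 1_{[-Y,Y]}$ in place of $\omega$.

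**Lemma 3.2.** *There are numbers $Y\ge W\ge1$ and a tree $\theta$ with $D$ leaves, where $2\le D\le52\log_2\kappa$, such that*

$$
(128\,\delta_*)^D\,m_W(a^Y_\theta)\ge W^\ell. \tag{3.1}
$$

*Proof.* Let $K$ be the least integer with $2^K\ge2^{21}\kappa^4$, so that $K\le26\log_2\kappa$. Put $\delta=8\delta_*\le32$.

*Step 1: a large $L^2$ norm.* The function $S=\sum_{i\le K}(2\delta_*)^ia_i$ satisfies

$$
S=\omega\,(2\delta_*-r+S\star S),\qquad r=\sum_{\substack{i,j\le K\\ i+j>K}}(2\delta_*)^{i+j}a_i\star a_j .
$$

If $\|r\|_\infty<\delta_*$, then $S$ would solve (1.1) with a parameter larger than $\delta_*$. So, with $X=\max_{i\le K}\delta^i\|a_i\|_2$,

$$
\delta_*\le\|r\|_\infty\le X^2\sum_{i+j>K}4^{-i-j}\le2^{-K}X^2 .
$$

The maximum is not attained at $i=1$, since that would give $2^K\le64\delta_*\kappa^2\le256\kappa^2$.

*Step 2: a large integral.* Let $b=\sum_{D=2}^{2K}\delta^Da_D$ and $N=\int b$. Lemma 3.1 gives $X^2\le4\kappa\delta N$. Therefore

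$$
N\ge\frac{2^K}{32\kappa}\ge2^{16}\kappa^3 .
$$

*Step 3: localization.* Define $W$ by $W^\ell=8N$. By Lemma 2.3, the restriction of $\omega$ to $|y|>W$ has supremum at most $1/(4N)$ and $L^2$ norm at most $1/(2\sqrt N)$. Since $b\le\omega\,[(\delta\omega+b)\star(\delta\omega+b)]$, Young's inequality gives

$$
\int_{|y|>W}b\ \le\ \delta^2\kappa^3+\delta\kappa\sqrt N+\frac N4\ \le\ \frac N2 .
$$

Thus $m_W(b)\ge W^\ell/16$.

*Step 4: one tree.* Because $\sum_{D\ge2}4^{D-1}8^{-D}=\frac18$, some tree with $2\le D\le2K$ leaves satisfies $(8\delta)^Dm_W(a_\theta)\ge W^\ell/2$. Then $(128\delta_*)^Dm_W(a_\theta)\ge2W^\ell$. Monotone convergence gives (3.1) for large $Y$. ∎

We fix $\theta$, $D$, $W$ and $Y$ from now until the end of Section 4.

The next step reduces the system to a scalar equation. Let $\mathcal F$ be the class of Fourier transforms of smooth, compactly supported functions with real scalar or real vector values. It is closed under products, conjugate transposition, and multiplication by $T(iy)$.

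Every continuous, compactly supported $h$ with $h(-y)=\overline{h(y)}$ can be approximated from $\mathcal F$ in the norm $\sup_y(1+|y|)^\ell|h(y)|$. To see this, mollify $h$, and then cut off its inverse transform, which is a real Schwartz function.

**Lemma 3.3.**

*(a) There is a vector function $\psi\in\mathcal F$ with $\sup_y|T(iy)^*\psi(y)|<1$ and with $|\psi|>\frac23\omega$ on $[-Y,Y]$.*

*(b) If $h\in\mathcal F$ has no zero in $[-Y,Y]$, there is a scalar $r\in\mathcal F$ with $r\ge0$ and $r|h|\le1$ on $\mathbb R$, and with $r|h|\ge0.9$ on $[-Y,Y]$.*

*Proof.* (a) Let $G(y)=(T(iy)^*)^{-1}$, and take a fine partition $0=y_0<y_1<\cdots$ of $[0,Y]$. Choose unit vectors $w_j$ with $|G(y_j)w_j|=\omega(y_j)$ and $w_0$ real. Adjust their phases successively so that

$$\operatorname{Re}\langle G(y_j)w_j,\,G(y_{j+1})w_{j+1}\rangle\ge0.$$

The piecewise linear interpolant $w$ satisfies $|w|\le1$. As the mesh tends to zero, $|Gw|\ge\omega/\sqrt2-o(1)$ uniformly, so we may assume $|Gw|\ge0.7\,\omega$ on $[0,Y]$. Extend $w$ continuously with compact support, $|w|\le1$ and $w(-y)=\overline{w(y)}$. Take for $\psi$ a close approximation to $0.99\,Gw$.

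(b) Let $0\le\chi\le1$ be a continuous even cutoff that equals one on $[-Y,Y]$ and has compact support in $\{h\ne0\}$. Take $r=|r_0|^2$, where $r_0\in\mathcal F$ is uniformly close to $0.97\,\chi|h|^{-1/2}$. ∎

Suppose that $\psi\in\mathcal F$ satisfies

$$
|T(iy)^*\psi(y)|\le1\ \text{ on }\mathbb R,\qquad|\psi|\ge0.6\,\omega\ \text{ on }[-Y,Y]. \tag{3.2}
$$

Take $r$ from part (b) with $h=\psi$. Define a column $p$, a row $q$ and a scalar $k$, all real, smooth and compactly supported, by

$$
\hat p=r\psi,\qquad\hat q=\psi^*T(iy),\qquad\hat k=r|\psi|^2 .
$$

They satisfy

$$
|\hat p|,|\hat q|\le1,\qquad q*\Psi*p=k,\qquad\tfrac12\,\omega\mathbf 1_{[-Y,Y]}\le\hat k\le\omega. \tag{3.3}
$$

Next consider a polynomial

$$
P(\zeta,\xi)=\tfrac34(\zeta\xi)^M+P_1(\zeta,\xi),\qquad \max_{|\zeta|=|\xi|=1}|P_1|\le\tfrac14, \tag{3.4}
$$

written as a finite sum of *terms* $c\,\zeta^i\xi^j$ with real $c$ and integers $i,j\ge1$. For $\sigma>0$ set

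$$
\mathcal N(\eta)(t)=\sum_{\text{terms}}c\,\eta(t-\sigma i)\,\eta(t-\sigma j),\qquad Q(u)=p*\mathcal N(q*u). \tag{3.5}
$$

For large $\sigma$, all delays in $Q$ are bounded below by a positive number. Then $Q$ is a quadratic term, and (2.2) has a global solution by the method of steps. The gain is at most $\sup|\hat p|\cdot\max|P|\cdot\sup|\hat q|^2\le1$. The function $\eta=q*u$ vanishes for large negative $t$ and satisfies

$$
\eta=g+k*\mathcal N(\eta),\qquad g=q*\Psi*f. \tag{3.6}
$$

If $\eta$ is unbounded, so is $u$.

Call a set $\Sigma$ of nonnegative integers *compatible* with $P$ if, whenever $c\,\zeta^i\xi^j$ is a term and $s-i,\,s-j\in\Sigma$, we have $c>0$ and $s\in\Sigma$.

Let $\Sigma$ be compatible. For finitely many $s\in\Sigma$ let $g_s$ be given with $0\le\hat g_s\in\mathcal F$, and put $g_s=0$ for all other $s$. Define pulses by $\eta_s=0$ for $s<0$ and

$$
\eta_s=g_s+k*\sum_{\text{terms}}c\,\eta_{s-i}\,\eta_{s-j}\qquad(s\ge0). \tag{3.7}
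$$

They do not depend on $\sigma$. By induction, $\eta_s=0$ for $s\notin\Sigma$, and every summand in (3.7) has a nonnegative Fourier transform. We may therefore bound $\hat\eta_s$ from below by discarding summands.

**Lemma 3.4.** *Suppose that $m_W(\hat\eta_{s_0})\ge16W^\ell$ for some $s_0$. Then there are arbitrarily large $\sigma$ for which the solution of (3.6) with $g=\sum_sg_s(\cdot-\sigma s)$ is unbounded.*

*Proof.* On $[-W,W]$ we have $\hat k\ge\frac13W^{-\ell}$. The first term of (3.4) and inequality (2.4) give

$$m_W(\hat\eta_{s+M})\ge \frac{m_W(\hat\eta_s)^2}{8W^\ell}.$$

For $S=s_0+\nu M$ with $\nu=1,2,\dots$, the Cauchy–Schwarz inequality then yields

$$
\|\eta_S\|_2\ge c_1\,2^{2^\nu}. \tag{3.8}
$$

The constants in this proof are positive and independent of $\nu$.

Let $[-L,L]$ contain the supports of $k$ and all the $g_s$. Then $\eta_s$ is supported in $|t|\le(s+1)L$. Choose $\sigma=4(S+2)L$ and put $\tilde\eta=\sum_{s\le S}\eta_s(\cdot-\sigma s)$.

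In $\mathcal N(\tilde\eta)$, a product of two shifted pulses vanishes unless their centers coincide. By (3.7), $\tilde\eta$ therefore satisfies (3.6) for $t\le\sigma(S+\frac12)$. The right side of (3.6) at time $t$ uses $\eta$ only at times up to $t-\sigma+L$. Hence $\eta=\tilde\eta$ for $t\le\sigma(S+\frac12)$.

Suppose that $\eta$ is bounded. Put

$$x=\frac1{4\sigma M},\qquad h=e^{-xt/2}\eta,\qquad J=\int h^2\,dt<\infty.$$

By (3.8),

$$
J\ge e^{-x\sigma(S+1)}\|\eta_S\|_2^2\ge c_2\,e^{-\nu/4}\,4^{2^\nu}. \tag{3.9}
$$

On the other hand, $|P_1|\le\frac14$ on the closed bidisc by the maximum principle. Plancherel's theorem gives

$$
\int e^{-xt}\mathcal N(\eta)\,dt=\int P\big(e^{-\sigma(x/2+iy)},e^{-\sigma(x/2-iy)}\big)\,|\hat h|^2\ \ge\ \Big(\tfrac34e^{-1/4}-\tfrac14\Big)J\ \ge\ \frac J4 .
$$

For large $\nu$ we have $\int e^{-xt}k\,dt\ge\hat k(0)/2>0$. Multiply (3.6) by $e^{-xt}$ and integrate. Since $\eta$ vanishes for $t<-L$,

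$$
\frac{\hat k(0)}8J\ \le\ \Big|\int e^{-xt}\eta\,dt\Big|+\Big|\int e^{-xt}g\,dt\Big|\ \le\ c_3\big(\sqrt{\sigma J}+1\big).
$$

Thus $J=O(\sigma)=O(\nu)$. This contradicts (3.9) for every sufficiently large $\nu$. ∎

It remains to choose $P$ so that (3.7) evaluates the tree $\theta$. With one term for each node, the triangle inequality allows coefficients of order $1/D$. We reach order $1/\sqrt D$ at most nodes by adding terms that reduce $\max|P_1|$ but never find two pulses to multiply.

**Lemma 3.5.** *There are a polynomial (3.4), a compatible set $\Sigma$, and distinct $s_0,s_1,s_2\in\Sigma$ with the following property. If $\delta>0$, $g_{s_1}=g_{s_2}=\delta k$, and all other $g_s$ vanish, then*

$$
\hat\eta_{s_0}\ge\Big(\frac{\delta}{256\sqrt D}\Big)^Da_\theta^Y .
$$

*Proof.* *Step 1: a circuit.* Let $D_0=\max(1,\lfloor\log_{16}D\rfloor)$, so that $D_0<D$. For each tree with at most $D_0$ leaves create two *small* vertices, a left copy and a right copy. For each node of $\theta$ with more than $D_0$ leaves below it create one *large* vertex. Number the vertices $1,\dots,V$ by nondecreasing number of leaves. Vertices $1$ and $2$ are the copies of the leaf, and $V$ is the root of $\theta$.

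Each vertex $v\ge3$ has two inputs $v'$ and $v''$. If its left subtree has more than $D_0$ leaves, $v'$ is the corresponding large vertex. Otherwise $v'$ is the left copy of that subtree. Define $v''$ in the same way from the right subtree, using right copies. Then $v'\ne v''$, both are less than $v$, and each large vertex is an input of at most one vertex.

Divide the vertices $v\ge3$ into three classes.

- Class I consists of the small vertices. There are at most $2\sum_{j=2}^{D_0}4^{j-1}\le\sqrt D$ of them.
- Class II consists of the large vertices with two small inputs. Their sets of leaves are disjoint, so there are at most $D/(D_0+1)$ of them.
- Class III consists of the vertices with a large input. There are fewer than $D$ of them.

*Step 2: the polynomial.* Put $\beta=V+2$, $\ s_v=\beta^v$ for $1\le v\le V$, and $M=\beta^{V+1}$. Let

$$
\Sigma=\{\nu M+s_v:\ \nu\ge0,\ 1\le v\le V\},\qquad\chi_v=\zeta^{s_v-s_{v'}}\,\xi^{s_v-s_{v''}} .
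$$

Both exponents of $\chi_v$ are positive and strictly increasing in $v$.

Start from $(F,G)=(0,1)$. Run through class III in increasing order, replacing

$$
(F,G)\quad\text{by}\quad\big(F+D^{-1/2}\chi_vG,\ \ G-D^{-1/2}\chi_v^{-1}F\big).
$$

On the torus each step multiplies $|F|^2+|G|^2$ by $1+1/D$. Hence the final $F$ satisfies $|F|\le\sqrt e$ there.

This $F$ is the sum of $D^{-1/2}\chi_v$ over class III and of *extra terms*. Each extra term is a real multiple of

$$
\chi_{v_1}\chi_{v_2}^{-1}\chi_{v_3}\cdots\chi_{v_m},\qquad v_1>\dots>v_m\text{ in class III},\quad m\ge3\text{ odd}.
$$

Its exponents are alternating sums of decreasing positive integers, so they lie in $[1,\beta^V)$. Set

$$
P_1=\frac1{16}\Big(D^{-1/2}\sum_{\mathrm I}\chi_v+D^{-1}\sum_{\mathrm{II}}\chi_v+F\Big).
$$

Then $|P_1|\le(2+\sqrt e)/16\le\frac14$ on the torus.

*Step 3: compatibility.* The term $\frac34(\zeta\xi)^M$ meets the condition because $\Sigma+M\subset\Sigma$. Take a term of $P_1$ with exponents $i,j$, and suppose that

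$$s-i=\nu M+s_w,\qquad s-j=\tilde\nu M+s_{\tilde w}.$$

Since $M>2\beta^V$, we have $\nu=\tilde\nu$. Therefore

$$
s_w-s_{\tilde w}=j-i=\sum\pm(s_{v'}-s_{v''}),
$$

where the sum runs over the vertices $v$ that occur in the term. When everything is moved to one side, each power of $\beta$ has a coefficient of modulus at most $V+1<\beta$. The relation must therefore hold coefficient by coefficient.

For an extra term, each of its $m\ge3$ vertices has a large input shared with no other vertex. The right side then has at least three nonzero coefficients, while the left has at most two. This is impossible.

For a term $c\chi_v$ we get $(w,\tilde w)=(v',v'')$. Then $s=\nu M+s_v\in\Sigma$, and $c>0$. So $\Sigma$ is compatible with $P$.

*Step 4: the pulse at the root.* By (3.7),

$$\hat\eta_{s_v}\ge c_v\,\hat k\,(\hat\eta_{s_{v'}}\star\hat\eta_{s_{v''}}).$$

Here $c_v=1/(16\sqrt D)$, with an additional factor $D^{-1/2}$ in class II. Since $D<16^{D_0+1}$, the product of these additional factors is at least $4^{-D}$. Unfolding from the root reproduces $\theta$, which has $D$ leaves and $D-1$ internal nodes. With $s_0=s_V$, the bound (3.3) gives

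$$
\hat\eta_{s_0}\ge\delta^D\,2^{-(2D-1)}\,(16\sqrt D)^{-(D-1)}\,4^{-D}\,a^Y_\theta ,
$$

which implies the claim. ∎

We can now prove the main result.

**Theorem 3.6.** *For every stable real $T$ as in Section 2, the threshold of Definition 2.1 satisfies*

$$
\delta_*\ \le\ \rho\ \le\ 2^{21}\,\delta_*\sqrt{\log_2\kappa}.
$$

*More precisely, there are a quadratic term of gain at most one and a smooth disturbance of size at most $2^{21}\delta_*\sqrt{\log_2\kappa}$ for which the solution of (2.2) is unbounded.*

*Proof.* The left inequality is Theorem 2.2. For the right one, take $\psi$ from Lemma 3.3(a) and $P$ from Lemma 3.5, and put $\delta=2^{17}\sqrt D\,\delta_*$. By (3.1),

$$
m_W(\hat\eta_{s_0})\ge4^DW^\ell\ge16W^\ell .
$$

Take a large $\sigma$ from Lemma 3.4, define $Q$ by (3.5), and let

$$
f(t)=\delta\,p(t-\sigma s_1)+\delta\,p(t-\sigma s_2).
$$

By (3.3), $q*\Psi*f$ is the function $g$ of Lemma 3.4. Hence $\eta$ is unbounded, and so is $u$. The size of $f$ is at most $2\delta$, and $D\le52\log_2\kappa$. ∎

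We have not tried to optimize the numerical constant.

## 4. Upper bounds for shock initial conditions

A shock supplies only one pulse, and its direction cannot vary with the frequency. The construction still works, with a larger loss. In this section $c$ and $C$ are positive absolute constants.

**Theorem 4.1.** *For every stable real $T$ as in Section 2,*

$$\delta_*\le\rho_0\le C\sqrt n\;\delta_*\log\kappa.$$

*Proof.* Only the upper bound needs proof.

*Step 1: the polynomial.* Let

$$
\Pi(\zeta)=\sum_j\pi_j\zeta^j=\frac{\sqrt3}2\,\zeta+\frac{1-\sqrt3/2}{D}\sum_{j=1}^D\zeta^j,\qquad P=\Pi(\zeta)\Pi(\xi).
$$

The coefficients of $P$ are positive and sum to one. So $P$ has the form (3.4) with $M=1$, and the set of all nonnegative integers is compatible with it.

Suppose that only $g_0$ is nonzero, and that $\hat g_0\ge\frac12\delta\phi\,\omega$ on $[-Y,Y]$ for some function $\phi\ge0$. Give each leaf of $\theta$ the index $0$, and each internal node at depth $d$ the index $D-1-d\ge1$. In (3.7), an edge to a leaf contributes a factor $\pi_j\ge1/(8D)$. An edge to an internal node contributes $\pi_1\ge\frac12$. Therefore

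$$
m_W(\hat\eta_{D-1})\ge\Big(\frac\delta{64D}\Big)^D\int\prod_{i=1}^D\phi(y_i)\,d\mu .
$$

Here $\mu$ is the positive measure on $[-Y,Y]^D$ obtained by writing $m_W(a^Y_\theta)$ as an integral over the frequencies of the leaves. Its mass is $|\mu|=m_W(a_\theta^Y)$. By (3.1), Lemma 3.4 applies if, for some $\gamma>0$,

$$
\int\prod_i\phi(y_i)\,d\mu\ge\gamma^D|\mu|\qquad\text{and}\qquad\delta=2^{15}D\,\delta_*/\gamma. \tag{4.1}
$$

*Step 2: the direction of the shock.* Take $\psi$ from Lemma 3.3(a). For a real unit vector $e$, put $h=\psi^*e$, and put $\phi=|h|/|\psi|$ on $[-Y,Y]$.

Choose $e=Z/|Z|$ at random, where $Z$ is a standard Gaussian vector. The real or imaginary part of $\psi(y)/|\psi(y)|$ has length at least $2^{-1/2}$. Hence

$$
\mathbb E\log\phi(y)\ge\mathbb E\log|Z_1|-\mathbb E\log|Z|-\log\sqrt2\ge\log(c/\sqrt n).
$$

So we can fix $e$ such that the $\mu$-average of $\sum_i\log\phi(y_i)$ is at least $D\log(c/\sqrt n)$. By Jensen's inequality, the first condition in (4.1) holds with $\gamma=c/\sqrt n$.

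*Step 3: the phase.* The function $h$ extends to a nonzero entire function. Multiplying the inverse transform of $\psi$ by $e^{\epsilon t}$ replaces $h(y)$ by $h(y-i\epsilon)$, which has no zeros in $[-Y,Y]$ for small $\epsilon>0$. For small $\epsilon$ this change preserves the strict inequalities of Lemma 3.3(a). It also preserves the first condition in (4.1) once $\gamma$ is halved. We may thus assume that $h$ has no zeros in $[-Y,Y]$.

Apply Lemma 3.3(b) to $h$, obtaining $r_1$. Then $\psi_1=r_1h\psi$ satisfies (3.2), and we use it to define $p$, $q$ and $k$. For the shock $u_0=\delta e$, the source in (3.6) has Fourier transform

$$
\hat g_0=\delta\,\psi_1^*e=\delta\,r_1|h|^2\ge0 .
$$

On $[-Y,Y]$ this is at least $0.6\,\delta\phi\,\omega$. With $\delta$ as in (4.1), Lemma 3.4 gives an unbounded solution. Finally, $D\le52\log_2\kappa$. ∎

The memory in this construction can be moved from the nonlinear part to the linear part.

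**Corollary 4.2.** *Let $T$ be stable and real, with $\ell=1$. There is a stable planar first-order DDE with a distributed delay, whose characteristic matrix $\tilde T$ satisfies $\|\tilde T(iy)^{-1}\|\le\frac52\omega(y)$ for all real $y$, and which has the following property. With the nonlinearity $Q(u)(t)=(u_2(t)^2,0)^T$, some shock of size at most $C\delta_*\log\kappa$ produces an unbounded solution. Here $\omega$, $\delta_*$ and $\kappa$ refer to $T$.*

*Proof.* Use Step 1 above with $g_0=\delta k$ and $\phi=\gamma=1$, and take a large $\sigma$ from Lemma 3.4. Put

$$\tilde\eta=\sum_j\pi_j\,\eta(\cdot-\sigma j),\qquad\tilde k=\sum_j\pi_j\,k(\cdot-\sigma j).$$

Since $\eta=\delta k+k*\tilde\eta^2$ is unbounded, so is $\tilde\eta$. Moreover $\tilde\eta=\delta\tilde k+\tilde k*\tilde\eta^2$, and $\tilde k$ is supported in $t>0$. Consider

$$
\dot u_1=-u_1+u_2^2,\qquad\dot u_2=-u_2+\big[(1+d/dt)^2\tilde k\big]*u_1,
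$$

with the shock $(\delta,0)^T$. Then $u_2=\tilde\eta$ and $\det\tilde T(z)=(z+1)^2$. The matrix $\tilde T(iy)^{-1}$ is triangular. Its diagonal entries have modulus $|1+iy|^{-1}\le\frac32\omega$. Its other nonzero entry is the Fourier transform of $\tilde k$, whose modulus is at most $\omega$. ∎

**Remark 1.** Consider any stability criterion for DDEs that uses only stability of the linear part and the bound $\|\tilde T(iy)^{-1}\|\le\frac52\omega(y)$. Even for nonlinearities without memory, it cannot certify shocks larger than $C\delta_*\log\kappa$. Theorem 2.2 certifies all sizes below $\frac4{25}\delta_*$ from the same information, since multiplying $\omega$ by $\lambda$ divides $\delta_*$ by $\lambda^2$.

## 5. Lower bounds

The majorant bound makes no use of causality. We now give a bound that does, and deduce that the factor $\sqrt{\log\kappa}$ is needed.

We use the following case of Carleman's inequality [4, §XI.6]. If $\mathcal V$ is a Hilbert–Schmidt operator with no nonzero eigenvalue, then

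$$\|(I-\mathcal V)^{-1}\|^2\le\exp\big(1+\|\mathcal V\|_{\mathrm{HS}}^2\big).$$

**Theorem 5.1.** *Put $w=\omega\star\omega$, and define $H,E>0$ by*

$$H^2=\int\omega^2w,\qquad E^2=\sup(\omega w)\int\omega w^2.$$

*(a) We have $\delta_*\ge\frac14\min(H^{-1},E^{-1/2})$.*

*(b) If $4\delta^2E\exp(1+4n\delta^2H^2)<1$, then $\rho\ge\delta$.*

*Proof.* Write $E=E_1E_2$, where $E_1^2=\int\omega w^2$ and $E_2^2=\sup\omega w$. We use the Hilbert norm $\|b\|_X^2=\int|b|^2/\omega$, which dominates a multiple of the $L^2$ norm. It has three properties.

- We have $\|\omega w\|_X=E_1$.
- By Cauchy–Schwarz, $|b\star b'|^2\le w\,[(|b|^2/\omega)\star(|b'|^2/\omega)]$. Hence $\|\omega(b\star b')\|_X\le E_2\|b\|_X\|b'\|_X$.
- The map $b\mapsto\omega(\omega\star b)$ is unitarily equivalent to the operator on $L^2$ with kernel $\sqrt{\omega(y)}\,\omega(y-y')\sqrt{\omega(y')}$. Its Hilbert–Schmidt norm is $H$.

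(a) With $a=\delta\omega+b$, equality in (1.1) reads

$$
b=\delta^2\omega w+2\delta\,\omega(\omega\star b)+\omega(b\star b).
$$

If $4\delta H\le1$ and $16\delta^2E\le1$, the iterates starting from zero increase and stay in the ball $\|b\|_X\le4\delta^2E_1$. Their limit is a solution.

(b) Let $Q$ have gain at most one and $f$ size at most $\delta$. Write $u=u_1+v$ with $u_1=\Psi*f$. Then (2.2) becomes

$$
(I-\mathcal V)v=\Psi*Q(u_1)+\Psi*Q(v),\qquad\mathcal Vv=\Psi*\big(Q(u_1,v)+Q(v,u_1)\big).
$$

We work in the Hilbert space of $\mathbb C^n$-valued functions $v$ that vanish for $t<0$ and satisfy $\|\hat v\|_X<\infty$.

In the frequency variable, $\mathcal V$ has a matrix kernel of norm at most $2\delta\,\omega(y)\omega(y-y')$. Hence $\|\mathcal V\|^2_{\mathrm{HS}}\le4n\delta^2H^2$. Causality gives $|\mathcal Vv(t)|\le\text{const}\cdot\|v\|_{L^2(0,t)}$, so by Gronwall's inequality $\mathcal V$ has no nonzero eigenvalue.

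By Carleman's inequality and the hypothesis, $\Gamma=\|(I-\mathcal V)^{-1}\|$ satisfies $4\Gamma^2\delta^2E<1$. The map

$$v\mapsto(I-\mathcal V)^{-1}\big[\Psi*(Q(u_1)+Q(v))\big]$$

therefore preserves the ball of radius $2\Gamma\delta^2E_1$. Its Lipschitz constant there is at most $4\Gamma^2\delta^2E<1$. It preserves real functions, so its fixed point gives a real $L^2$ solution of (2.2). ∎

Upper bounds on $\delta_*$ can be read off from resonant triples of frequencies.

**Proposition 5.2.** *Let $y_1+y_2=y_3$ and $h>0$. Suppose that $\omega\ge\omega_j>0$ on $|y-y_j|\le2h$ for $j=1,2,3$. Then*

$$\delta_*\le\frac{\pi}{h\,\omega_3\sqrt{\omega_1\omega_2}}.$$

*Proof.* Let $a$ be an even solution of (1.1) with $\delta>0$, and put $m_j=\int_{|y-y_j|\le h}a\in(0,\infty)$. For $|y-y_1|\le h$, restrict the convolution to $|y'+y_2|\le h$ and use $a\ge\delta\omega$. This gives $a(y)\ge\delta\omega_1\omega_3m_2$, so $m_1\ge(h/\pi)\delta\omega_1\omega_3m_2$. Multiply by the same inequality with the indices $1$ and $2$ exchanged. ∎

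In what follows $R$ is large, and $\lesssim$ and $\asymp$ hide absolute constants. Let

$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A(\nu,\mu)=\begin{bmatrix}\nu J-R^{-1}I&\mu I\\0&\nu J-R^{-1}I\end{bmatrix},\qquad d_\nu(y)=R^{-1}+\big||y|-\nu\big| .
$$

Diagonalizing $J$ unitarily shows that $\|(iyI-A(\nu,\mu))^{-1}\|\asymp d_\nu^{-1}+\mu d_\nu^{-2}$ for $\nu,\mu\ge0$. Let $U_\nu$ be the set where $\big||y|-\nu\big|\le\frac14$.

**Theorem 5.3.** *For the ODE in $\mathbb R^6$ with matrix $(J-R^{-1}I)\oplus A(2,R^{-1/2})$, we have $\kappa\asymp R^{3/2}$ and $\rho\asymp\delta_*\sqrt{\log\kappa}$ as $R\to\infty$. Thus the dependence on $\kappa$ in Theorem 3.6 is optimal.*

*Proof.* We have $\Omega\asymp1$ and $\omega\asymp F+G$, where

$$F=R^{-1/2}d_2^{-2}\,\mathbf 1_{U_2},\qquad G=d_1^{-1}+d_2^{-1}.$$

Hence $\kappa\asymp R^{3/2}$. Proposition 5.2 with $y_1=y_2=1$ and $h=1/R$ gives $\delta_*\lesssim R^{-3/2}$.

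Direct integration gives

$$
\|F\|_1\lesssim R^{1/2},\quad\|F\|_2\lesssim R,\quad\|G\|_\infty\lesssim R,\quad\|G\|_2^2\lesssim R,\quad\|G\|_{4/3}^2\lesssim R^{1/2}.
$$

By Young's inequality, $\|w\|_\infty\lesssim R^2$ and $\|w\|_2^2\lesssim R^3$.

The set $U_2+U_2$ lies within $\frac12$ of $\{0,\pm4\}$, and $G\lesssim1$ there. So $F\star F$ vanishes on $U_1\cup U_2$, and $F\star G\lesssim R^{1/2}$ on $U_2$. Up to constants, we obtain the following upper bounds.

| region | $\sup\omega$ | $\int\omega$ | $\int\omega^2$ | $\sup w$ |
|---|---|---|---|---|
| $U_1$ | $R$ | $\log R$ | $R$ | $R^{3/2}$ |
| $U_2$ | $R^{3/2}$ | $R^{1/2}$ | $R^2$ | $R$ |

Elsewhere $\omega\lesssim(1+|y|)^{-1}$. Consequently

$$
H^2\lesssim R^3,\qquad\sup\omega w\lesssim R^{5/2},\qquad\int\omega w^2\lesssim R^3\log R,
$$

and so $E\lesssim R^{11/4}\sqrt{\log R}$.

Take $\delta=cR^{-3/2}\sqrt{\log R}$, with the constant $c$ so small that $24\delta^2H^2\le\frac18\log R$. The quantity in Theorem 5.1(b) is then $O(R^{-1/8}\log^{3/2}R)$, which is less than one for large $R$. Hence $\rho\ge\delta\gtrsim\delta_*\sqrt{\log\kappa}$. Theorem 3.6 gives the reverse inequality. ∎

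**Example 1** (equal transient growth, different thresholds). Consider the ODE with matrix $A(\nu,1)$, a rotating variant of the model in [18]. Neither $\|e^{tA(\nu,1)}\|$ nor any pseudospectral abscissa depends on $\nu$. For $\nu=0$ and $\nu=1$ we have $\kappa\asymp R^2$.

For $\nu=0$ we have $\|\omega\|_2^2\asymp R^3$. Theorem 2.2, together with Proposition 5.2 for $y_j=0$ and $h=1/R$, gives $\delta_*\asymp R^{-3}$.

For $\nu=1$, Proposition 5.2 with $y_1=0$, $y_2=y_3=1$ and $h=1/R$ gives $\delta_*\lesssim R^{-2}$. For the converse, write $\omega\asymp F+(1+|y|)^{-1}$ with $F=d_1^{-2}\mathbf 1_{U_1}$. Then

$$\|F\|_1\lesssim R,\qquad\|F\|_2^2\lesssim R^3,\qquad\|F\|_\infty\le R^2,$$

and $F\star F$ vanishes on $U_1$. So $w\lesssim R$ on $U_1$, while $\|w\|_\infty\lesssim R^3$ and $\|w\|_2^2\lesssim R^5$. It follows that $H^2\lesssim R^4$ and $E^2\lesssim R^3\cdot R^5$. Theorem 5.1(a) now gives $\delta_*\asymp R^{-2}$.

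By Theorems 3.6 and 4.1, both $\rho$ and $\rho_0$ equal $R^{-3+o(1)}$ for $\nu=0$ and $R^{-2+o(1)}$ for $\nu=1$. The transient growth curve cannot distinguish the two systems, but the pseudospectra do.

**Example 2** (a long delay). Let

$$\dot u=-u+Bu(t-\tau),\qquad B=\begin{bmatrix}0&b\\0&0\end{bmatrix},\quad b\ge2.$$

Then $\omega\asymp b(1+y^2)^{-1}+(1+|y|)^{-1}$ and $\kappa\asymp b^2$. Theorem 2.2, together with Proposition 5.2 for $y_j=0$ and $h=1$, gives $\delta_*\asymp b^{-2}$. Hence

$$b^{-2}\lesssim\rho\lesssim b^{-2}\sqrt{\log b}\qquad\text{uniformly in }\tau.$$

By comparison, the lower bound on transient growth in [10] is $\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\|T(z)^{-1}\|$. Here it is at most $1+b/\tau$, so it gives no warning when $\tau\gg b$.

## 6. Conclusion

For stable real ODEs and retarded DDEs, the pseudospectra on the imaginary axis determine the worst-case threshold over autonomous quadratic terms with finite memory, up to a factor of order $\sqrt{\log\kappa}$. The estimate has no further dependence on dimension, order or delay, and the factor is attained by ODEs in six variables. For shock initial conditions we obtained the factor $\sqrt n\log\kappa$, which we do not claim is optimal. For a fixed linear part, the worst case over memoryless or energy-conserving quadratic terms remains open.
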